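# On the Width That Purely Data-Driven MIMO Detectors Need to Multiply by $i$

Claude

*Autonomous unpublished manuscript*

**Abstract.** ChannelNet, the massive multi-input multi-output (MIMO) detector of Ye and Liang, treats the in-phase and quadrature parts of a symbol as two unrelated antennas. For square quadrature amplitude modulation (QAM) the two parts are independent, but other constellations tie them together. We ask whether the network can reconnect them through its own channel layers, and at what size. For Rayleigh channels of dimension $N$, bounded depth, and polynomially bounded Lipschitz constants, we find a threshold at feature dimension $\sqrt N$, sharp up to a factor $\sqrt{\log N}$. Below it, neither variant of ChannelNet can beat a scalar detector that sees only one part of the symbol. Above it, four extra iterations let the network multiply its input by $\pm i$, and it attains the optimal error exponent at high signal-to-noise ratio (SNR). The two regimes differ by 8.3 dB for 8-ary phase shift keying (PSK) and by 14.2 dB for 16-PSK. One additional input removes the barrier.

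## I. Introduction

Massive MIMO receivers must separate many data streams at a cost far below that of maximum likelihood detection. Learned detectors usually begin by rewriting the complex channel as a real matrix of twice the size. ChannelNet [1] then alternates multiplications by this matrix and its transpose with small networks shared across the real coordinates. With constant feature dimension $d$ and depth $L$, it costs $\mathcal O(N_tN_r)$ operations for $N_t$ users and $N_r$ receive antennas. With unrestricted size, it approximates every continuous permutation-symmetric detector.

Nothing in this architecture tells a real coordinate which other coordinate belongs to the same antenna. The experiments in [1] use square QAM, whose real and imaginary parts are independent, so the issue does not arise there. For PSK the pairing matters. Permutation symmetry does not forbid recovering it, since each column of the real channel matrix is almost surely orthogonal to exactly one other column. The question is how large a network must be to use the pairing.

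Earlier work does not answer this. The benefit of processing real and imaginary parts jointly was quantified for the LASSO in [2], and complex message passing is analyzed in [3], [4]. These algorithms are given the pairing. The lower bounds for general first-order methods in [5], [6] assume independent matrix entries, fixed nonlinearities, and a constant number of matrix-vector products. Universality results such as [7] allow dependent entries, again for a constant number of products. The general non-asymptotic theories [8], [9] reach at most logarithmically many products. We need about $\sqrt N$ products, with Lipschitz constants that grow with $N$.

Our contributions are as follows.

- We prove that ChannelNet cannot beat the scalar detector for one real coordinate unless $d^2L^3\log(\Lambda N)\gtrsim N$, where $\Lambda$ bounds the Lipschitz constants. The proof rests on a comparison between complex and real Gaussian matrices for adaptive algorithms.
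- We construct a permutation-equivariant ChannelNet that recovers the pairing in four iterations whenever $d\gg\sqrt N$.
- We determine the exact high-SNR error exponent on both sides of the threshold.

Section II fixes the model and Section III describes the construction. Section IV states the results, Section V evaluates them, and Section VI concludes.

## II. Preliminaries

### A. Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. A complex vector $\tilde{\mathbf a}$ is identified with $\mathbf a=(\mathbf a_I;\mathbf a_Q)=(\Re\tilde{\mathbf a};\Im\tilde{\mathbf a})$, whose two blocks are its *halves*. Multiplication by $i$ is $\mathbf{Ja}=(-\mathbf a_Q;\mathbf a_I)$. A real coordinate is a *node*, and the two nodes of an antenna are *twins*. We write w.h.p. for "with probability tending to one". Constants $c,C$ may change from line to line.

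### B. Massive MIMO Detection Problem

Let $N=2N_r$, $K=2N_t$, and $K/N\to\beta\in(0,1)$. We observe

$$\mathbf y=\mathbf{Hx}+\mathbf n,\qquad \mathbf H=\begin{bmatrix}\Re\tilde{\mathbf H}&-\Im\tilde{\mathbf H}\\ \Im\tilde{\mathbf H}&\Re\tilde{\mathbf H}\end{bmatrix},$$

where $\tilde{\mathbf H}$ has i.i.d. $\mathcal{CN}(0,1/N_r)$ entries and $\mathbf n\sim\mathcal N(0,\sigma^2\mathbf I_N)$, with $\sigma>0$ fixed. Both $\mathbf H$ and $\mathbf H^T$ commute with $\mathbf J$.

The symbols are i.i.d. uniform on a finite constellation $\tilde{\mathcal X}\ne\{0\}$ that is invariant under conjugation and multiplication by $i$. Their real and imaginary parts have a common law $\mu$, with support $\mathcal X$. Let $\Delta$ and $\delta$ be the minimum distances of $\tilde{\mathcal X}$ and $\mathcal X$, so that $\delta\le\Delta$.

The error rate of an output $\mathbf f\in\mathbb R^K$ is

$$\operatorname{err}(\mathbf f)=\tfrac1K\,\#\{j:|\mathbf f_j-\mathbf x_j|>\delta/4\}.$$

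Some margin is needed here, since otherwise rescaling would make Lipschitz bounds meaningless. If a network outputs logits, multiply them by a power of $N$ and take the softmax mean. Every node whose correct logit wins by at least $N^{-C}$ then counts as correct.

### C. ChannelNet

Algorithm 1 of [1] starts from $\mathbf A^{(0)}=0$ and $\mathbf F^{(1)}=\mathbf y$ and computes

$$\mathbf A^{(t)}=\mathbf A^{(t-1)}+\mathbf H^T\Phi^{(t)}(\mathbf F^{(t)}),\qquad \mathbf F^{(t+1)}=\mathbf H\Psi^{(t)}(\mathbf A^{(t)})-\mathbf y\mathbf 1_d^T. \tag{1}$$

The output is $\Psi^{(L)}(\mathbf A^{(L)})\in\mathbb R^K$. The *width* is the number $d$ of columns in the channel layers. The internal size of the processors $\Phi^{(t)},\Psi^{(t)}$ is unrestricted.

The network has *range* $k$ if row $j$ of each processor's output depends only on input rows $j-k,\dots,j+k$. ChannelNet-MLP applies one common map to every row and has range 0. ChannelNet-Conv has range 2. The network has *gain* $\Lambda\ge1$ if each processor is $\Lambda$-Lipschitz and has norm at most $\Lambda$ at zero.

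A *complex ChannelNet* is (1) with $\tilde{\mathbf H},\tilde{\mathbf H}^*,\tilde{\mathbf y}$ and complex features. Each of its processors applies to every row a common Lipschitz map that commutes with conjugation and multiplication by $i$. A network is *fixed* if its width, depth, and row maps do not depend on $N$.

### D. Gaussian Matrices

For an $a\times b$ standard Gaussian matrix with $a\ge b$,

$$\mathbb P\big(\text{all singular values lie within }\sqrt b+t\text{ of }\sqrt a\,\big)\ge1-2e^{-t^2/2}; \tag{2}$$

see [10]. Applying this to $\Re\tilde{\mathbf H}$ and $\Im\tilde{\mathbf H}$ gives $\|\mathbf H\|_{\rm op}\le3$ with probability at least $1-e^{-cN}$. The least singular value of $\tilde{\mathbf H}$ converges to $1-\sqrt\beta$ [11].

## III. Method

### A. Architecture

We describe how a ChannelNet-MLP approximates $\pm\mathbf{Jy}$. In each round the receive nodes send vectors through $\mathbf H^T$, and then the transmit nodes send vectors through $\mathbf H$. Each vector occupies a *slot*, and nodes that are not mentioned send zero. Appendix B shows that every step succeeds w.h.p. and can be realized by (1).

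Suppose $d/\sqrt N\to\infty$, and put

$$g=\lfloor\min(d/4,\sqrt N\log N)\rfloor,\qquad m=\lceil N^{3/4}g^{-1/2}\rceil .$$

Then $N/g\ll m\ll\sqrt N$. Let $\lambda\le\log N$ be an integer that tends to infinity slowly, and let $h=1/(N\lambda^2)$.

**Round 1: electing a leader.** For $1\le a\le\lambda^3$, a receive node sends 1 in slot $a$ if its entry of $\mathbf y$ lies in $[(a-1)h,ah)$. The first nonempty slot has a single sender, the *leader*, with coordinate vector $\mathbf e$. The transmit nodes keep the first nonzero value they hear. They thus hold $\mathbf r=\mathbf H^T\mathbf e$, which they send back.

**Round 2: finding its twin.** The leader hears $\|\mathbf r\|^2$ and is the only node to hear more than $\beta/2$. Its twin is the only node to hear exactly zero. The twin has coordinate vector $s\mathbf{Je}$ for some $s=\pm1$. It sends 1, so the transmit nodes also obtain $s\mathbf{Jr}$.

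Both nodes of user $j$ now know the label $\chi_j=N_r|\tilde{\mathbf r}_j|^2$. Fix $4m$ disjoint intervals in $[1,2]$, each of probability $1/N_t$ under the unit exponential law. Let $B_a$ be the set of users with label in interval $a$. In slot $a$, these users send $\tilde{\mathbf r}_j/|\tilde{\mathbf r}_j|^2$. Two more slots carry $\mathbf c$ and $s\mathbf{Jc}$, where $\mathbf c$ is $\mathbf r$ restricted to users with $\chi_j<1$.

**Round 3: forming hubs and groups.** The leader hears $|B_a|$ in slot $a$. It sends 1 in the first $m$ slots with $|B_a|=1$, and the users so selected become *hubs*.

Both nodes of every other receive antenna $l$ know $\nu_l=N_r|(\tilde{\mathbf H}\tilde{\mathbf c})_l|^2$. They join group $\lceil g\nu_l/(1+\nu_l)\rceil$. The coordinate projection $\boldsymbol\Pi_\gamma$ onto group $\gamma$ commutes with $\mathbf J$. Each group sends $\boldsymbol\Pi_\gamma\mathbf y$ in a slot of its own.

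The *primary* node of hub $k$ is the one whose entry of $\mathbf r$ exceeds its entry of $s\mathbf{Jr}$ in absolute value. Let $\mathbf e_k$ be its coordinate vector, multiplied by the sign of its entry of $\mathbf r$. Its twin forms $s\mathbf{Je}_k$ in the same way from $s\mathbf{Jr}$. The hub sends these two pilots in two slots reserved for its interval. The primary nodes also return what they heard in each of the $g$ group slots.

**Round 4: relaying.** Each receive node $l$ outside the leader's antenna computes

$$S_l=N\sum_{k=1}^m(\mathbf{He}_k)_l\,(s\mathbf{HJe}_k)_l .$$

It multiplies what it heard in each group slot by $S_l$ and sends the result. The twins of the primary nodes return what they hear.

At the start of round 5, group $\gamma$ reads its own slot and multiplies by $N/m$, while the leader's antenna takes zero. This defines a vector $\mathbf y'$, which approximates $s\mathbf{Jy}$.

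### B. Connections with Existing Techniques

Round 4 is matched-filter relaying, which Dana and Hassibi [12] showed can serve about $\sqrt N$ pairs with $N$ relays. Here the relays are configured once, for $m$ pairs, and then reused for all $g$ groups. Requiring $mg\gg N$ gives the square root. The same scale appears in noncoherent communication, where $T$ channel uses carry on the order of $T^2\log\mathrm{SNR}$ bits [13].

Our lower bound borrows the rectangle argument of communication complexity [14]. Communication arguments were used for depth-width bounds on graph networks in [15]. Those bounds exploit small cuts, whereas our two halves are joined by a dense channel.

## IV. Expressive Power Analysis

### A. Main Results

**Definition 1 (Marginal bound).** Let $p(\sigma)$ be the least probability of error in detecting $X\sim\mu$ from $X+\sigma Z$, where $Z$ is an independent standard Gaussian.

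This is the error of a receiver that suffers no interference but sees only one part of the symbol.

**Theorem 1.** *Fix $\sigma,\eta>0$ and a range $k$. There is $c>0$ such that, for all large $N$, the output $\mathbf f$ of every ChannelNet of range $k$ with*

$$d^2L^3\log(\Lambda N)\le cN$$

*satisfies $\mathbb P\big(\operatorname{err}(\mathbf f)\le p(\sigma)-\eta\big)\le e^{-cN}$.*

With polynomial gain and bounded depth, beating the marginal bound therefore requires $d\gtrsim\sqrt{N/\log N}$. With polynomial gain and arbitrary depth it requires $dL\gtrsim(N/\log N)^{1/3}$, which still excludes cost $\mathcal O(N_tN_r)$.

**Theorem 2.** *Let $\mathbf f_{\mathbb C}$ be the output of a fixed complex ChannelNet of depth $L$, and let $d/\sqrt N\to\infty$. There are ChannelNet-MLPs of width $d$, depth $L+4$, and gain $N^{\mathcal O(1)}$ whose outputs satisfy $\|\mathbf f-\mathbf f_{\mathbb C}\|^2/K\to0$ in probability.*

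For a sequence $d=d(N)\to\infty$, let $e_d(\sigma)$ be the infimum of $\limsup_N\mathbb E\operatorname{err}(\mathbf f)$ over sequences of ChannelNets of width at most $d$, bounded depth, bounded range, and polynomial gain.

**Corollary 1.**

$$\lim_{\sigma\to0}8\sigma^2\log\frac1{e_d(\sigma)}=\begin{cases}\delta^2,& d=o\big(\sqrt{N/\log N}\big),\\ \Delta^2,& d/\sqrt N\to\infty.\end{cases}$$

*No detector of any kind has an exponent larger than $\Delta^2$.*

The appendices contain the proofs.

### B. Removing the Barrier

Initialize (1) with $[\mathbf y,\mathbf{Jy}]$, and subtract $\mathbf{Jy}$ instead of $\mathbf y$ from half of the feature columns. By Lemma 4 below, this network reproduces any complex ChannelNet exactly, at the same depth and twice the width. The whole $\sqrt N$ cost is thus the cost of computing one input that the receiver could supply for free.

## V. Numerical Examples

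By Corollary 1, narrow networks lose $20\log_{10}(\Delta/\delta)$ dB at high SNR. The table evaluates this formula; no networks were trained.

| Constellation | $\Delta/\delta$ | Loss |
|---|---|---|
| Square QAM | $1$ | 0 dB |
| 8-PSK, with points on the axes | $1/\sin(\pi/8)$ | 8.3 dB |
| 8-PSK, rotated by $\pi/8$ | $\sqrt2$ | 3.0 dB |
| 16-PSK, with points on the axes | $1/\sin(\pi/16)$ | 14.2 dB |
| 16-PSK, rotated by $\pi/16$ | $1/\sin(\pi/8)$ | 8.3 dB |

For unit-power 8-PSK with points on the axes and $\sigma=0.1$, the marginal bound is about $0.05$. An isolated user detected from both parts has symbol error rate about $1.3\times10^{-4}$.

## VI. Conclusion and Future Directions

A ChannelNet of bounded depth and polynomial gain can recover the complex structure of its channel, but it needs width $N^{1/2+o(1)}$ to beat the marginal bound. The lower bound concerns the node-wise readout of [1] and does not cover a readout that is given the pairing. The results are asymptotic and give no numerical threshold for a particular array. It remains open to close the factor $\sqrt{\log N}$, to find the optimal tradeoff at growing depth, and to treat correlated channels.

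## Appendix A: Proof of Theorem 1

**Proof Sketch:** We run the network twice, independently, and join the in-phase half of one run to the quadrature half of the other. If the runs nearly agree in $\mathcal O(d^2L^2)$ parameters, the hybrid is a plausible run on a real i.i.d. channel with independent inputs. On that channel, beating $p(\sigma)$ is exponentially unlikely.

**Definition 2 (Split protocol).** A split protocol on an $N\times K$ matrix $\mathbf M$ is a fixed sequence of $T$ steps, each of the form

$$\mathbf z_t=\mathbf{Mv}_t+\boldsymbol\xi_t\qquad\text{or}\qquad\mathbf w_t=\mathbf M^T\mathbf u_t+\boldsymbol\xi_t,$$

with independent standard Gaussian vectors $\boldsymbol\xi_t$. Each half of $\mathbf u_t$ is a measurable function of the same half of the earlier $\mathbf z$'s. Each half of $\mathbf v_t$ is a measurable function of the same half of $\mathbf x$ and of the earlier $\mathbf w$'s.

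Collect these vectors as the columns of $\mathbf U,\mathbf V,\mathbf Z,\mathbf W$. The transcript $\tau=(\mathbf x,\mathbf Z,\mathbf W)$ has halves $\tau_I,\tau_Q$. Each determines the corresponding half of the array $D(\tau)=(\mathbf U,\mathbf V,\mathbf Z,\mathbf W)$.

Let $\mathbb P_{\mathbb C}$ be the law of $\tau$ when $\mathbf M=\mathbf H$ and $\mathbf x$ is drawn from the constellation. Let $\mathbb P_{\mathbb R}$ be its law when $\mathbf M=\mathbf G$ has i.i.d. $\mathcal N(0,1/N)$ entries and $\mathbf x\sim\mu^{\otimes K}$.

**Lemma 1.** *There is an absolute constant $C$ such that, for every split protocol, every $\Gamma\ge N$, and every measurable product set $\mathcal A=\mathcal A_I\times\mathcal A_Q$,*

$$\mathbb P_{\mathbb C}\big(\tau\in\mathcal A,\ \|D(\tau)\|\le\Gamma\big)\le\Gamma^{CT^2}\,\mathbb P_{\mathbb R}(\tau\in\mathcal A)^{1/2}.$$

*Proof.* Let $\varphi$ be the standard Gaussian density of the appropriate dimension. For any array $D$, put

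$$q(\mathbf M;D)=\varphi(\mathbf Z-\mathbf{MV})\,\varphi(\mathbf W-\mathbf M^T\mathbf U),$$

and let $\ell_{\mathbb C}(D)=\mathbb E\,q(\mathbf H;D)$ and $\ell_{\mathbb R}(D)=\mathbb E\,q(\mathbf G;D)$. Given $\mathbf x$, the density of $(\mathbf Z,\mathbf W)$ under the two laws is $\ell_{\mathbb C}(D(\tau))$ and $\ell_{\mathbb R}(D(\tau))$, respectively. For two arrays define, on each of the four matrices,

$$D\,\sharp\,D'=\begin{bmatrix}D_I&-D_Q\\ D'_Q&D'_I\end{bmatrix}.$$

*Step 1: an identity.* We claim that

$$\ell_{\mathbb R}(D\,\sharp\,D)=\ell_{\mathbb C}(D)^2. \tag{3}$$

If $M$ has i.i.d. $\mathcal N(0,1/N)$ coordinates in a real Euclidean space and $\mathcal T$ is linear, then

$$\mathbb E\,e^{-\frac12\|b-\mathcal TM\|^2}=\det\!\Big(I+\frac{\mathcal T^T\mathcal T}N\Big)^{-1/2}\exp\Big(-\frac12\min_M\big\{N\|M\|^2+\|b-\mathcal TM\|^2\big\}\Big).$$

For $\ell_{\mathbb C}(D)$ the space is $\mathbb C^{N_r\times N_t}$, and $\mathcal T^T\mathcal TM=\tilde{\mathbf U}\tilde{\mathbf U}^*M+M\tilde{\mathbf V}\tilde{\mathbf V}^*$. Let $a_l$ and $b_j$ be the eigenvalues of $\tilde{\mathbf U}\tilde{\mathbf U}^*$ and $\tilde{\mathbf V}\tilde{\mathbf V}^*$. Over the reals, the operator has eigenvalues $a_l+b_j$, each twice.

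The matrices in $D\,\sharp\,D$ are the real representations of the complex ones, so their spectra are doubled. For $\ell_{\mathbb R}(D\,\sharp\,D)$ each $a_l+b_j$ therefore occurs four times, and the determinant is squared. The normalizing constant of $\varphi$ is also squared.

The real objective is strictly convex and invariant under $M\mapsto\mathbf J^TM\mathbf J$. Its minimizer is therefore the real representation of a complex matrix. On such matrices it equals twice the complex objective. This proves (3).

*Step 2: a covering.* Let $O=(\mathbf O_r,\mathbf O_t)$ be a pair of real orthogonal matrices of sizes $N_r$ and $N_t$. Define $OD$ by multiplying both halves of $\mathbf U,\mathbf Z$ by $\mathbf O_r$ and both halves of $\mathbf V,\mathbf W$ by $\mathbf O_t$. Orthogonal invariance of $\mathbf G$ gives, for any two such pairs,

$$\ell_{\mathbb R}(OD\,\sharp\,O'D')=\ell_{\mathbb R}(D\,\sharp\,D'). \tag{4}$$

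The gradient of $\log\ell_{\mathbb R}$ at an array $D$ is the mean of $\nabla_D\log q(\mathbf G;D)$ under the law of $\mathbf G$ tilted by $q$. The integrand has norm at most $C(1+\|\mathbf G\|)^2\|D\|$. The tilted law is Gaussian, with covariance at most $I/N$ and mean of norm at most $\|\mathbf{ZV}^T+\mathbf{UW}^T\|/N\le\|D\|^2$. Hence $\log\ell_{\mathbb R}$ is $C_1\Gamma^5$-Lipschitz on the ball of radius $4\Gamma$, for an absolute constant $C_1\ge1$.

Placed side by side, the halves of $\mathbf U$ and $\mathbf Z$ form an $N_r\times2T$ matrix. Those of $\mathbf V$ and $\mathbf W$ form an $N_t\times2T$ matrix. By QR factorization, some $OD$ vanishes below row $2T$ in both, and so lies in a fixed subspace of dimension at most $8T^2$.

Take a $(4C_1\Gamma^5)^{-1}$-net of the radius-$\Gamma$ ball of this subspace, with at most $\Gamma^{CT^2}$ points. The *cell* of a net point $D_0$ consists of the arrays $D$ for which some $OD$ lies within that distance of $D_0$. The cells are closed and cover $\{\|D\|\le\Gamma\}$.

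If $D,D'$ lie in this cell, then (4) and the Lipschitz bound put the values of $\log\ell_{\mathbb R}$ at $D\,\sharp\,D$, $D'\sharp\,D'$ and $D\,\sharp\,D'$ within $1/2$ of its value at $D_0\,\sharp\,D_0$. By (3),

$$\ell_{\mathbb C}(D)\,\ell_{\mathbb C}(D')\le e\,\ell_{\mathbb R}(D\,\sharp\,D'). \tag{5}$$

*Step 3: joining two runs.* Fix a cell $\mathcal C$ and take two independent transcripts, with $D=D(\tau)$ and $D'=D(\tau')$. By (5),

$$\mathbb P_{\mathbb C}(\tau\in\mathcal A,\,D\in\mathcal C)^2\le e\,\mathbb E_{\mathbf x,\mathbf x',\mathbf G}\!\int\mathbf 1\{\tau_I\in\mathcal A_I,\ \tau'_Q\in\mathcal A_Q\}\;q\big(\mathbf G;(D_I;D'_Q)\big)\,q\big(\mathbf G;(-D_Q;D'_I)\big),$$

where the integral is over $\mathbf Z,\mathbf W,\mathbf Z',\mathbf W'$.

Because the protocol is split, only the last factor depends on $(\tau_Q,\tau'_I)$. Its integral over the $\mathbf Z$ and $\mathbf W$ entries of these halves is one: integrating from the last step backwards removes one Gaussian density at a time.

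Finally, $(D_I;D'_Q)$ is the array of the transcript $(\tau_I,\tau'_Q)$, and $(\mathbf x_I;\mathbf x'_Q)\sim\mu^{\otimes K}$. The right side thus equals $e\,\mathbb P_{\mathbb R}(\tau\in\mathcal A)$. Take square roots and sum over the cells. ∎

**Lemma 2.** *Let $\mathbf y=\mathbf{Gx}+\mathbf n$ with $\mathbf x\sim\mu^{\otimes K}$. For each $\eta>0$ there is $c>0$ such that, for large $N$, every randomized estimator based on $(\mathbf G,\mathbf y)$ has probability at most $e^{-cN}$ of making at most $(p(\sigma)-\eta)K$ errors.*

*Proof.* Since $p$ is continuous, we can choose $\alpha>1$ with $p(\sigma/\alpha)\ge p(\sigma)-\eta/2$. Partition the coordinates into a sufficiently large constant number of nearly equal blocks. By (2), each block $B$ has $\|\mathbf G_B\|_{\rm op}\le\alpha$ except with probability $e^{-cN}$.

Condition on such a $\mathbf G$ and on $\mathbf x_{B^c}$. We can generate the observation as

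$$\mathbf y=\mathbf G_{B^c}\mathbf x_{B^c}+\mathbf G_B\bar{\mathbf y}+\mathbf n',\qquad\bar{\mathbf y}=\mathbf x_B+(\sigma/\alpha)\boldsymbol\xi,$$

where $\boldsymbol\xi$ is standard Gaussian and $\mathbf n'$ is an independent Gaussian with covariance $\sigma^2(\mathbf I-\mathbf G_B\mathbf G_B^T/\alpha^2)$. The estimator is then a randomized function of $\bar{\mathbf y}$.

Given $\bar{\mathbf y}$ and that randomness, the errors in $B$ are independent. Each has probability at least the posterior error of the best scalar decision from $\bar{\mathbf y}_j$. Their number therefore stochastically dominates a $\mathrm{Binomial}(|B|,p(\sigma/\alpha))$ variable. By Hoeffding's inequality, it is at most $(p(\sigma)-\eta)|B|$ with probability at most $e^{-\eta^2|B|/2}$. If the overall error fraction is at most $p(\sigma)-\eta$, the same holds in some block, so a union bound finishes the proof. ∎

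*Proof of Theorem 1.* Put $\Theta=\Lambda N$. We may assume $d,L\le N$. Perturb the network in two ways:

1. Add independent $\mathcal N(0,\varepsilon^2)$ noise to every output entry of every channel layer.
2. At each of the $2L$ processors, clip the $2k$ input rows nearest the boundary between the halves to $[-R,R]$, and round them to $\varepsilon\mathbb Z$. Each half uses these values in place of the other half's rows.

Let $\mathcal G$ be the event that $\|\mathbf H\|_{\rm op}\le3$, $\|\mathbf y\|\le N$, and every added noise column has norm at most $\varepsilon N$. Its probability is at least $1-e^{-c'N}$ for some $c'>0$.

On $\mathcal G$, each iteration multiplies feature norms by at most $\Theta^C$ and adds at most $\Theta^C$. In the absence of clipping, it multiplies the discrepancy between the two networks by at most $\Theta^C$ and adds at most $\varepsilon\Theta^C$. Thus the original features are bounded by $\Theta^{C_2L}$ and the discrepancies by $\varepsilon\Theta^{C_2L}$.

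Choose $R=2\Theta^{C_2L}$ and $\varepsilon=\Theta^{-C_2L-1}$. By induction no clipping occurs on $\mathcal G$, and the output changes by at most $1/\Theta<\delta/4$. Rounding the perturbed output to $\mathcal X$ gives an estimate with at most $K\operatorname{err}(\mathbf f)$ errors.

The list $\omega$ of rounded boundary rows takes at most $\exp(CdL^2\log\Theta)$ values. For each value $o$, consider the network that uses the constants $o$ in place of those rows. It is a split protocol with $T\le2dL$. Its first step has $\mathbf v_1=\mathbf x/\sigma$ and $\mathbf z_1=\mathbf y/\sigma$. Every other step is one column of a channel layer, divided by $\varepsilon$. On $\mathcal G\cap\{\omega=o\}$, this protocol coincides with the perturbed network and has $\|D\|\le\Gamma:=\Theta^{C_3L}$.

Prescribing the number of errors in each half defines a product set. Under $\mathbb P_{\mathbb R}$ the protocol's estimate is a randomized function of $(\mathbf G,\mathbf y)$. Apply Lemmas 1 and 2, and sum over $o$ and the two error counts. For some $c''>0$ we obtain

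$$\mathbb P\big(\operatorname{err}(\mathbf f)\le p(\sigma)-\eta\big)\le e^{-c'N}+K^2\exp\big(Cd^2L^3\log\Theta-c''N\big).$$

Taking $c$ small enough proves the theorem. ∎

## Appendix B: Proof of Theorem 2

A *local protocol* proceeds in rounds as in Section III. All nodes on one side apply a common rule to their own entries of everything they have received, including $\mathbf y$ on the receive side. In the last round the transmit nodes produce the output.

**Lemma 3.** *A local protocol with $L$ rounds and fewer than $d$ slots in total in each direction is realized by a ChannelNet-MLP of depth $L$ and width $d$. The same holds for complex protocols and networks.*

*Proof.* Give each vector sent through $\mathbf H^T$ its own column. The skip connection in (1) then stores everything the transmit nodes have received. In each iteration they resend all their earlier vectors and leave one column zero. That column gives the receive nodes $-\mathbf y$, so they can undo the subtraction and recover their whole history. ∎

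**Lemma 4.** *Let $F:\mathbb C^a\to\mathbb C^b$ commute with conjugation and multiplication by $i$, and let $s=\pm1$. From its rows of $\mathbf A$ and $s\mathbf{JA}$, a node can compute its rows of $F(\mathbf A)$ and $s\mathbf JF(\mathbf A)$, where $F$ acts antenna by antenna. The rule depends neither on $s$ nor on the node's half.*

*Proof.* Let $z$ be the antenna's complex row, and let $u,u'$ be the node's two real rows. Then $u-iu'$ is one of $z,-iz,\bar z,i\bar z$, according to the half and to $s$. Since $F$ commutes with all four maps, the required rows are $\Re F(u-iu')$ and $-\Im F(u-iu')$. ∎

**Lemma 5.** *The protocol of Section III can be implemented with $N^{\mathcal O(1)}$-Lipschitz rules so that $\|\mathbf y'-s\mathbf{Jy}\|/\sqrt N\to0$ in probability.*

*Proof.* We first analyze a prescribed leader $\mathbf e$, and account for its election at the end.

*Step 1: twins, hubs, and groups.* The matrix $\mathbf{HH}^T$ is symmetric and commutes with $\mathbf J$, so $(\mathbf{Je})^T\mathbf{HH}^T\mathbf e=0$. The leader hears $\|\mathbf r\|^2\to\beta$. Given $\mathbf r$, each node of another antenna hears an $\mathcal N(0,\|\mathbf r\|^2/N)$ variable. W.h.p. all these variables have absolute value between $2N^{-3}$ and $\beta/4$. The leader and its twin thus identify themselves correctly.

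The labels $\chi_j$ are i.i.d. unit exponentials. The number of singleton sets $B_a$ has mean at least $4m/e$. Its variance is $\mathcal O(m)$, since distinct singleton indicators have covariance $\mathcal O(1/N)$. Hence $m$ hubs exist w.h.p.

Given the leader's row, the $\nu_l$ are i.i.d. exponential with mean $\|\mathbf c\|^2$, which converges to a positive constant. So $\nu_l/(1+\nu_l)$ has bounded density. By a Chernoff bound, w.h.p. every group has $\mathcal O(N/g)=o(m)$ nodes.

*Step 2: the operator computed.* Put

$$\mathbf E=[\mathbf e_1,\dots,\mathbf e_m],\quad\boldsymbol\Pi=\sum_\gamma\boldsymbol\Pi_\gamma,\quad\mathbf P=\boldsymbol\Pi\mathbf{HE},\quad\mathbf P_\gamma=\boldsymbol\Pi_\gamma\mathbf P.$$

Let $\mathbf S=\operatorname{diag}(S_l)$, with zeros on the leader's antenna. The primary nodes apply the projection $\mathbf{EE}^T$, and their twins apply $(\mathbf{JE})(\mathbf{JE})^T$. Therefore

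$$\mathbf y'=s\mathbf J\Big(\frac Nm\sum_\gamma\mathbf P_\gamma\mathbf R\mathbf P_\gamma^T\Big)\mathbf y,\qquad\mathbf R=s(\mathbf{JP})^T\mathbf{SP}. \tag{6}$$

Condition on the leader's row and on the columns of users with $\chi_j<1$. This fixes the hubs and the groups, but reveals no entry of a hub's column outside the leader's antenna. The two rows of $\sqrt N\mathbf P$ at each other antenna $l$ are thus independent standard Gaussian vectors $\mathbf a_l,\mathbf b_l\in\mathbb R^m$. Substitution gives

$$\mathbf R=\frac1N\sum_l\langle\mathbf a_l,\mathbf b_l\rangle\big(\mathbf a_l\mathbf b_l^T+\mathbf b_l\mathbf a_l^T\big),\qquad\mathbb E\mathbf R=(1-1/N_r)\mathbf I_m.$$

*Step 3: concentration.* We have $\mathbb P(|\langle\mathbf a_l,\mathbf b_l\rangle|>m)\le2e^{-cm}$. Deleting the terms for which this happens leaves $\mathbf R$ unchanged w.h.p. By Cauchy–Schwarz, it changes the mean by $o(1)$.

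For a unit vector $\mathbf u$, the quadratic form of the truncated matrix is $\frac2N\sum_lX_l$, where

$$X_l=\langle\mathbf a_l,\mathbf b_l\rangle\,\mathbf 1\{|\langle\mathbf a_l,\mathbf b_l\rangle|\le m\}\,\langle\mathbf a_l,\mathbf u\rangle\langle\mathbf b_l,\mathbf u\rangle.$$

Since $\mathbb E\langle\mathbf a_l,\mathbf b_l\rangle^4\le9m^2$, Cauchy–Schwarz gives $\mathbb E|X_l|^k\le3m\cdot m^{k-2}\,2^kk!$ for all $k\ge2$. Bernstein's inequality [16, Theorem 2.10] then yields, for $0<\theta\le1$,

$$\mathbb P\Big(\Big|\sum_l(X_l-\mathbb EX_l)\Big|>\theta N\Big)\le2e^{-c\theta^2N/m}.$$

The operator norm of a symmetric $m\times m$ matrix is at most twice its largest absolute quadratic form on a $1/4$-net of the sphere. Such a net needs at most $9^m$ points. As $m^2=o(N)$, a union bound gives $\|\mathbf R-\mathbf I\|_{\rm op}\to0$ in probability.

Every group has $o(m)$ nodes, so (2) and a union bound give $\max_\gamma\|\frac Nm\mathbf P_\gamma\mathbf P_\gamma^T-\boldsymbol\Pi_\gamma\|_{\rm op}\to0$ in probability. The sum in (6) is block diagonal. Hence, for some deterministic $\theta_N\to0$, w.h.p.

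$$\Big\|\frac Nm\sum_\gamma\mathbf P_\gamma\mathbf R\mathbf P_\gamma^T-\boldsymbol\Pi\Big\|_{\rm op}\le\theta_N. \tag{7}$$

*Step 4: Lipschitz rules.* Each rule is a polynomial-size, bounded-depth composition of sums, binary products, absolute values, comparisons, and divisions by $\max(\chi_j,1)$ or $1+\nu_l$. Interpret "nonzero" as "larger than $N^{-3}$ in absolute value", and compare counts with half-integers. Replace each comparison by a linear ramp of width $N^{-4}$, and clip all intermediate values at a large power of $N$. The resulting rules are polynomially bounded and polynomially Lipschitz.

W.h.p. these changes do not affect the run. All entries of $\mathbf H$ exceed $2N^{-3}$ in absolute value w.h.p., which handles the pulses. Step 1 handles the echo in round 2. Apart from counts, there remain fewer than $N^2$ comparisons. They involve entries of $\mathbf y$, the labels $\chi_j$ and $\nu_l/(1+\nu_l)$, and the differences $|\Re\tilde{\mathbf r}_j|-|\Im\tilde{\mathbf r}_j|$. These have densities $\mathcal O(\sqrt N)$, conditionally on a typical leader's row in the case of $\nu_l$. So w.h.p. none falls on a ramp. No clipping occurs when $\|\mathbf H\|_{\rm op}\le3$ and $\|\mathbf y\|\le N$.

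*Step 5: the election.* Given $\mathbf x$, the entries of $\mathbf y$ are i.i.d. $\mathcal N(0,\sigma^2+\|\mathbf x\|^2/N)$. Some election slot has two senders with probability $\mathcal O(\lambda^3N^2h^2)=\mathcal O(1/\lambda)$. All slots are empty with probability at most $e^{-c\lambda}$.

Let $\mathcal B_{\mathbf e}$ be the event that one of the conditions on $\mathbf H$ in Steps 1–4 fails for the prescribed leader $\mathbf e$. It depends only on $\mathbf H$, and $\epsilon_N=\max_{\mathbf e}\mathbb P(\mathcal B_{\mathbf e})$ tends to zero and does not depend on $\lambda$. Given $\mathbf H$, each entry of $\mathbf y$ has density at most $1/\sigma$. The probability that $\mathcal B_{\mathbf e}$ holds for some sender $\mathbf e$ of round 1 is therefore at most

$$N\lambda^3h\,\epsilon_N/\sigma=\lambda\epsilon_N/\sigma.$$

This tends to zero if $\lambda$ grows slowly enough, so (6) and (7) hold w.h.p. for the elected leader.

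Finally, w.h.p. $\|\mathbf y\|=\mathcal O(\sqrt N)$ and $\|(\mathbf I-\boldsymbol\Pi)\mathbf y\|\le\sqrt2\max_l|\mathbf y_l|=\mathcal O(\sqrt{\log N})$. The lemma follows. ∎

*Proof of Theorem 2.* The channel layers commute with $\mathbf J$. By Lemma 4, a fixed local protocol with $L$ rounds therefore computes $\mathbf f_{\mathbb C}$ from $(\mathbf y,s\mathbf{Jy})$. Run it from round 5 with $\mathbf y'$ in place of $s\mathbf{Jy}$. When $\|\mathbf H\|_{\rm op}\le3$, its output is $\mathcal O(1)$-Lipschitz in these inputs, so Lemma 5 gives the required convergence. The combined protocol has $L+4$ rounds and, for large $N$, at most $3g<d$ slots in each direction. Lemma 3 completes the proof. ∎

## Appendix C: Proof of Corollary 1

We use a decision-feedback detector, analyzed by a restricted-isometry argument in the style of [17].

**Lemma 6.** *Let $\mathcal S:\mathbb C\to\mathbb C$ be bounded, with $\mathcal S(a+z)=a$ for $a\in\tilde{\mathcal X}$ and $|z|\le\rho$. Fix $0<\rho'<\rho$. Starting from zero, perform some steps of*

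$$\mathbf v\leftarrow\mathbf v+\tfrac19\tilde{\mathbf H}^*(\tilde{\mathbf y}-\tilde{\mathbf H}\mathbf v),$$

*apply $\mathcal S$ entrywise, and then perform some steps of*

$$\mathbf v\leftarrow\mathcal S\big(\mathbf v+\tilde{\mathbf H}^*(\tilde{\mathbf y}-\tilde{\mathbf H}\mathbf v)\big). \tag{8}$$

*For every sufficiently small $\sigma$, the numbers of steps can be chosen independently of $N$ so that w.h.p. $\mathbf v_j=\tilde{\mathbf x}_j$ for all but a fraction $3e^{-\rho'^2/(2\sigma^2)}$ of the users.*

*Proof.* Let $b=\sup\{|\mathcal S(z)-a|:z\in\mathbb C,\ a\in\tilde{\mathcal X}\}$ and $\alpha=(\rho-\rho')/(2b)$. There is $\kappa>0$ such that w.h.p. every principal submatrix of $\mathbf I-\tilde{\mathbf H}^*\tilde{\mathbf H}$ of order at most $2\kappa N_t$ has operator norm at most $\alpha$. Indeed, a fixed unit vector $\mathbf u$ has $|\|\tilde{\mathbf H}\mathbf u\|^2-1|>\alpha/2$ with probability at most $2e^{-cN}$. The $1/4$-nets for all supports together have $\exp(\mathcal O(\kappa\log(1/\kappa))N)$ points, so a union bound applies.

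W.h.p. the singular values of $\tilde{\mathbf H}$ lie in $[(1-\sqrt\beta)/2,3]$. The first iteration then converges geometrically to the least-squares solution, and a fixed number of steps gives $\|\mathbf v-\tilde{\mathbf x}\|^2\le C\sigma^2N_t$. For small $\sigma$, at most $\kappa N_t$ entries are wrong after applying $\mathcal S$.

Let $B=\{j:|(\tilde{\mathbf H}^*\tilde{\mathbf n})_j|>\rho'\}$. Conditioning on $\tilde{\mathbf n}$ shows that $|B|/N_t\to e^{-\rho'^2/(2\sigma^2)}$ in probability. This limit is below $\kappa/2$ for small $\sigma$.

The argument of $\mathcal S$ in (8) is

$$\tilde{\mathbf x}+\tilde{\mathbf H}^*\tilde{\mathbf n}+(\mathbf I-\tilde{\mathbf H}^*\tilde{\mathbf H})(\mathbf v-\tilde{\mathbf x}).$$

Let $E$ and $E'$ be the error sets before and after a step, with $|E|\le\kappa N_t$. Every $F\subseteq E'\setminus B$ with $|F|\le\kappa N_t$ satisfies $|F|(\rho-\rho')^2\le\alpha^2b^2|E|$, that is, $|F|\le|E|/4$. This excludes $|F|=\lfloor\kappa N_t\rfloor$, so it applies to $F=E'\setminus B$. Hence $|E'|\le|B|+|E|/4\le\kappa N_t$. Iterating proves the lemma. ∎

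*Proof of Corollary 1.* We first prove achievability. For $\rho<\delta/2$, choose a bounded Lipschitz real function equal to $a$ within distance $\rho$ of each $a\in\mathcal X$. Apply it separately to real and imaginary parts. By Lemma 3, the detector of Lemma 6 is then a fixed ChannelNet-MLP. Letting $\rho'$ approach $\delta/2$ gives exponent at least $\delta^2$.

For $\rho<\Delta/2$, take $\mathcal S(z)=\sum_{a\in\tilde{\mathcal X}}a\,\psi(|z-a|)$, where $\psi$ equals 1 on $[0,\rho]$, vanishes beyond $\Delta/2$, and is linear in between. This map is Lipschitz and commutes with conjugation and multiplication by $i$. The detector of Lemma 6 is then a fixed complex ChannelNet. When $d/\sqrt N\to\infty$, Theorem 2 simulates it with $o(K)$ additional errors. This gives exponent at least $\Delta^2$.

For the converses, let $\mathsf Q$ be the Gaussian tail function. Theorem 1 and a test between two nearest points of $\mathcal X$ show that, when $d=o(\sqrt{N/\log N})$,

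$$e_d(\sigma)\ge p(\sigma)\ge2\min_{a\in\mathcal X}\mu(a)\;\mathsf Q\big(\delta/(2\sigma)\big).$$

For an arbitrary detector, reveal $\mathbf H$ and all symbols but one. The remaining column has norm tending to 1. A test between two nearest points of $\tilde{\mathcal X}$ bounds the symbol error probability below by $2\mathsf Q(\Delta/(2\sigma))/|\tilde{\mathcal X}|-o(1)$. A wrong symbol has at least one wrong node, so $\liminf_N\mathbb E\operatorname{err}\ge\mathsf Q(\Delta/(2\sigma))/|\tilde{\mathcal X}|$. Since $\log\mathsf Q(t)\sim-t^2/2$, both exponents follow. ∎
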